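# Shorter proofs for different classes of the Distance Critical Node Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aringhieri, Grosso, Hosteins and Scatamacchia proved that the weighted Distance Critical Node Problem is NP-complete over paths whenever its distance function is positive at some attainable distance. They also gave exact dynamic programs for paths and, with unit pair weights and particular distance functions, for trees and series-parallel graphs. We shorten their reduction and recover the time bounds of these programs from a single exchange lemma.

The main simplification concerns minimising the number of node pairs within a fixed distance $l$ in a series-parallel graph with positive integer edge lengths. Here the proof needs no recurrence, and the exponent of the running time falls from $4l^2+14l+16$ to $2l^2+4l+7$. The same proof solves this case in polynomial time over graphs of bounded treewidth.

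**Keywords:** Critical Node Problem, Shortest paths, Exchange argument, Series-parallel graphs, Treewidth.

## 1 Introduction

Critical node problems ask which nodes should be removed from a network, within a budget, to damage it most. In the Distance Critical Node Problem (D-CNP) of Veremyev, Prokopyev and Pasiliao [14], damage is measured through the distances that remain.

An instance consists of a simple undirected graph $G=(V,E)$ with $n$ nodes, positive integer edge lengths $w_{ij}$ and deletion costs $k_i$, non-negative integer pair weights $c_{ij}$, and an integer budget $K\ge1$. The distance function $f$ is non-negative and non-increasing, with $f(\infty)=0$. The task is to find $S\subseteq V$ solving

$$\min\ \Phi(S)=\sum_{i<j}c_{ij}\,f\big(d_{G-S}(i,j)\big)\qquad\text{subject to}\qquad k(S)=\sum_{i\in S}k_i\le K. \tag{1}$$

A pair is at distance $\infty$ if it is disconnected or contains a deleted node. The decision version, D-CNP$_D$, asks whether some feasible $S$ has $\Phi(S)<Z$. We use the three classes of distance functions considered in [2]:

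- *Class 1:* $f(d)=1$ for $d\le l$ and $f(d)=0$ otherwise, where $l\ge 1$ is a **fixed** integer.
- *Class 2* (on trees): $f(d)=M-d$ at the finite distances that occur, where the integer $M$ is at least the largest of them.
- *Class 3:* $f(d)=p^d$ with $0<p<1$.

As in [2], evaluations of $f$ and arithmetic operations have unit cost. Membership in NP is understood under this convention. It holds in the usual bit model when $f$ is rational valued and computable in polynomial time.

The case where only connectivity matters was studied over trees by Di Summa, Grosso and Locatelli [7], and over graphs of bounded treewidth by Addis, Di Summa and Grosso [1]. For the D-CNP, Aringhieri et al. [2] proved a hardness theorem for paths and a series of exact algorithms. We reprove both the theorem and the algorithmic bounds, which are listed in Table 1. The numbering is that of their manuscript of October 2017. We do not revisit their further hardness statements, their approximation algorithm or their results on the pairwise connectivity problem.

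| Graph | Assumptions | Time proved here | In [2] |
|---|---|---|---|
| path | none | $O(Kn^3)$ | Props. 2, 3 |
| path | $c_{ij}=1$, $f$ integer valued | $O(f(1)n^5)$ | Prop. 4 |
| tree | $c_{ij}=1$, Class 1 | $O(\kappa^2n^{2l+3})$ | Props. 6, 7 |
| tree | $c_{ij}=1$, Class 2 | $O(K^2n^5M^2)$ | Props. 8, 9 |
| tree | $c_{ij}=w_{ij}=1$, Class 2, $M=O(n)$ | $O(n^{13})$ | Prop. 10 |
| tree | $c_{ij}=1$, Class 3 | $O(K^2n^2\mu^2)$ | Prop. 12 |
| series-parallel | $c_{ij}=1$, Class 1 | $O(\kappa^2n^{2l^2+4l+3})$ | Props. 16, 17: $O(\kappa^2n^{4l^2+14l+12})$ |
| bounded treewidth | $c_{ij}=1$, Class 1 | polynomial | raised as a question |

Table 1: Running times. Here $\kappa=\min\{K,n^2\}$, and $\mu$ is a positive integer, assumed to exist, for which every $\mu p^{d_G(i,j)}$ is an integer.

The programs in [2] compute each state from earlier states by explicit recurrences. Over series-parallel graphs this is laborious, since a parallel composition can shorten distances inside a part already processed. It requires a matrix that counts the pairs which may still become close, and separate update rules for the two compositions. The "requests" that Montecchiani et al. [10] use for a clustering problem are a similar device.

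We avoid this work in two ways. First, we store actual deletion sets, so any quantity we need can be measured by a shortest path computation. Second, we try every possible way in which the rest of the graph can shorten distances. These guesses never have to be checked or matched with one another, because a wrong guess only causes some extra sets to be stored.

The ingredients have known origins. Discarding dominated partial solutions goes back to Nemhauser and Ullmann [11]. Keeping one best solution per class along a graph decomposition is the method of Bern, Lawler and Wong [3]. Replacing one side of a separator by a weighted clique is standard in distance computations [5, 6]. Counting nodes by their distances to the terminals is taken from [2], as are the statistics and update identities of Section 3. Our hardness proof is a streamlined form of the reduction in [2].

Section 2 treats paths and proves the exchange lemma. Section 3 treats trees. Section 4, which uses only Section 2.1, treats series-parallel graphs and bounded treewidth. Section 5 concludes.

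## 2 D-CNP over paths

The reduction below uses a single list of numbers. Unlike that of [2], it needs neither undeletable nodes nor rescaled pair weights.

**Theorem 1:** If $f(d)>0$ for some attainable distance $d$, that is, for some positive integer $d$, then D-CNP$_D$ with arbitrary pair weights and deletion costs is NP-complete over paths, and hence over trees.

*Proof.* The set $S$ is a certificate. For hardness we use the NP-complete Subset Sum problem [8]: given positive integers $a_1,\dots,a_m$ and $K$, decide whether some of the $a_i$ sum to $K$.

Take the path $u_1v_1u_2v_2\cdots u_mv_m$ with all edges of length $d$. Put $k_{u_i}=k_{v_i}=c_{u_iv_i}=a_i$, and give every other pair weight $0$. The budget is $K$, and $Z=f(d)\,(\sum_i a_i-K+1)$.

Let $h(S)$ be the sum of those $a_i$ for which $S$ meets $\{u_i,v_i\}$. Then $h(S)\le k(S)$ and $\Phi(S)=f(d)\,(\sum_i a_i-h(S))$. So $S$ is feasible with $\Phi(S)<Z$ exactly when

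$$K\le h(S)\le k(S)\le K.$$

Any such $S$ gives a subset with sum $K$. Conversely, if $\sum_{i\in I}a_i=K$, then $S=\{u_i:i\in I\}$ satisfies these inequalities. □

If non-integer edge lengths are admitted, the same proof works for any $d>0$.

### 2.1 A selection algorithm

In this subsection $G$ is arbitrary. Suppose we have a list of $O(n)$ subsets of $V$, called *blocks*, which ends with $V$. Suppose also that every non-empty block is given as a disjoint union

$$U=U_1\cup U_2\cup W,\qquad U_1,U_2\text{ earlier blocks (possibly empty)},\quad |W|\le1.$$

A *summary* of $U$ assigns to each $A\subseteq U$ a *key* $\sigma(A)$ and a *value* $z(A)$. It is *valid for* a set $B\subseteq V\setminus U$ if

$$\Phi(A\cup B)-z(A)\quad\text{depends on }A\text{ only through }\sigma(A). \tag{2}$$

We require a bounded number of summaries for each block $U$, with at least one valid for each $B\subseteq V\setminus U$.

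The algorithm builds a family $\mathcal R(U)$ of subsets of each block, starting from $\mathcal R(\emptyset)=\{\emptyset\}$.

1. Form the *candidates*: all sets $A_1\cup A_2\cup A_3$ of cost at most $K$ with $A_1\in\mathcal R(U_1)$, $A_2\in\mathcal R(U_2)$ and $A_3\subseteq W$.
2. For each summary, group the candidates by key and cost. From each group put one set of least value into $\mathcal R(U)$.

When the values are non-negative integers, Step 2 may instead group by key and value and keep one set of least cost. Let $L$ bound the number of groups per key. Thus $L=K+1$ in the first version, while in the second $L$ is any integer larger than all values.

**Lemma 2 (exchange):** In both versions, $\mathcal R(V)$ contains an optimal solution.

*Proof.* We show by induction along the list that, for every feasible $S$, the part $S\cap U$ can be replaced by a member of $\mathcal R(U)$ without increasing $k(S)$ or $\Phi(S)$. The case $U=V$ is the lemma, and the case $U=\emptyset$ is trivial.

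For non-empty $U$, make the replacement in $U_1$ and then in $U_2$. These blocks are disjoint, so $S$ becomes $A\cup B$, where $A$ is a candidate and $B=S\setminus U$. Choose a summary valid for $B$. Step 2 keeps a set $A'$ with $\sigma(A')=\sigma(A)$, $k(A')\le k(A)$ and $z(A')\le z(A)$. By (2),

$$\Phi(A'\cup B)-\Phi(A\cup B)=z(A')-z(A)\le0.\qquad\square$$

We store each candidate by pointers to its parts, from which it can be listed in $O(n)$ time. Suppose that each summary of $U$ has at most $N$ possible keys, and that the cost, keys and values of a candidate can be found in time $\tau$. Then $|\mathcal R(U)|=O(NL)$. With one table entry per group, the block takes time

$$O\big(NL+\tau\,|\mathcal R(U_1)|\,|\mathcal R(U_2)|\big). \tag{3}$$

If the same bounds hold for all blocks, the total time is

$$O(nN^2L^2\tau). \tag{4}$$

In every application $z=\Phi$ on the last block, so a scan of $\mathcal R(V)$ finds the optimum.

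### 2.2 Results for paths

**Proposition 3:** The D-CNP over paths is solvable in time $O(Kn^3)$, and thus in time $O(n^4)$ for unit deletion costs. If $c_{ij}=1$ and $f$ is integer valued with $f(1)>0$, it is solvable in time $O(f(1)n^5)$.

*Proof.* Number the nodes along the path. The blocks are $\emptyset$ and the sets $U=\{1,\dots,a\}$, with $U_2=\emptyset$ and $W=\{a\}$. Let $\sigma(A)=\max(A\cup\{0\})$, and let $z(A)$ be the contribution to $\Phi$ of the pairs inside $U$.

Pairs outside $U$ are unaffected by $A$. A pair $i\le a<j$ stays connected exactly when $i>\sigma(A)$ and $B$ avoids $a+1,\dots,j$. Hence the summary is valid for every $B$.

When $a$ is added to the block, deleting it sets the key to $a$ and leaves the value unchanged. Keeping it leaves the key $\sigma$ unchanged and adds $\sum_{\sigma<i<a}c_{ia}f(d_G(i,a))$ to the value. So $N,\tau=O(n)$, and (3) sums to $O(Ln^3)$. Take $L=K+1$, noting that we may assume $K\le n$ for unit costs. For the last claim take $L=f(1)n^2$. □

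## 3 D-CNP over trees

From now on $c_{ij}=1$. Root the tree and order the children of each node. A non-empty block consists of a node $a$, its *top*, together with the full subtrees of the first $i\ge0$ children of $a$. There are $2n-1$ such blocks. Each is a single node, or the union of a block $U_1$ with the same top and the subtree $U_2$ of a child.

For $A\subseteq U$, let $z(A)$ be the contribution of the pairs inside $U$. For $u\in U$, let $\rho(u)$ be the distance from $a$ to $u$ in $G-A$. Table 2 defines the keys, with all sums taken over $u\in U$ and $p^\infty=0$.

| Class | Key | $\sum_{u}f(\rho(u)+e)$ for finite $e$ |
|---|---|---|
| 1 | $(m_0,\dots,m_l)$, where $m_j$ counts the $u$ with $\rho(u)=j$ | $\sum_{j\le l-e}m_j$ |
| 2 | $(m,s)$, the number and the sum of the finite $\rho(u)$ | $m(M-e)-s$ |
| 3 | $y=\sum_{u}p^{\rho(u)}$ | $p^e y$ |

Table 2: Keys over trees.

**Lemma 4:** For each of the three classes, this summary is valid for every $B\subseteq V\setminus U$.

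*Proof.* Every edge leaving $U$ is incident with $a$. So the pairs outside $U$ depend on $A$ only through whether $a\in A$, which happens exactly when the key is zero.

Now let $v\notin U$ and $e=d_{G-B}(a,v)$. The pairs joining $v$ to $U$ contribute $\sum_u f(\rho(u)+e)$. This is $0$ if $e=\infty$. Otherwise it is determined by the key, as the last column of Table 2 shows. □

**Proposition 5:** With unit pair weights, the D-CNP over trees is solvable in the following times.

1. Class 1: $O(\min\{K,n^2\}^2\,n^{2l+3})$.
2. Class 2: $O(K^2n^5M^2)$. If $M=O(n)$, as one may take for unit edge lengths, then time $O(n^{13})$ suffices, and $O(n^9)$ suffices for unit deletion costs.
3. Class 3: $O(K^2n^2\mu^2)$, given a positive integer $\mu$ such that every $\mu p^{d_G(i,j)}$ is an integer.

*Proof.* Lemmas 2 and 4 give correctness, so we only bound the time.

For Class 1, $m_0\le1$ gives $N=O(n^l)$. A search from every node gives $\tau=O(n^2)$. Apply (4) with $L=\min\{K+1,n^2\}$.

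For Classes 2 and 3 we have $\tau=O(1)$. Indeed, let $w$ be the length of the edge between $U_1$ and $U_2$, and let subscripts refer to the two parts of a candidate. If $a$ is deleted, the key is zero and $z=z_1+z_2$. Otherwise we have, respectively,

$$(m,s)=(m_1+m_2,\ s_1+s_2+wm_2),\qquad z=z_1+z_2+m_1m_2(M-w)-m_1s_2-m_2s_1,$$

$$y=y_1+p^wy_2,\qquad z=z_1+z_2+p^wy_1y_2 .$$

For Class 2, $m\le n$ and $s\le nM$. So $N=O(n^2M)$, and (4) gives $O(L^2n^5M^2)$. The three bounds follow from $L=K+1$, $L=n^2M$ and $L\le n+1$.

For Class 3, $\mu y$ is an integer between $0$ and $\mu|U|$, so $|\mathcal R(U)|=O(K\mu|U|)$. Each pair of nodes is brought together by exactly one union, so $\sum|U_1||U_2|=\binom n2$. Summing (3) gives the bound. □

## 4 D-CNP with Class 1 distance function over series-parallel graphs

Call a pair of distinct nodes *close* if its distance is at most $l$. Then $\Phi(S)$ is the number of close pairs in $G-S$.

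### 4.1 The summaries

The *boundary* $X$ of a block $U$ is the set of nodes outside $U$ with a neighbour in $U$. Suppose that $|X|\le b$ for a constant $b$.

A *context* is a complete graph $C$ on a subset $Y\subseteq X$, with edge lengths in $\{1,\dots,l+1\}$. It is a guess of which boundary nodes survive and of their distances outside $U$. The number of contexts is bounded in terms of $b$ and $l$.

Each context gives one summary. For $A\subseteq U$, add the edges of $C$ to $G[(U\setminus A)\cup Y]$, allowing parallel edges. Let $\delta$ be the distance in this graph, capped at $l+1$. The *type* of a node $u\in U\setminus A$ is the vector $(\delta(u,x))_{x\in Y}$.

- The value $z(A)$ is the number of pairs in $U\setminus A$ with $\delta\le l$.
- The key $\sigma(A)$ records the matrix $(\delta(x,y))_{x,y\in Y}$ and, for each type with some entry at most $l$, the number of nodes of that type.

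There are $O(n^q)$ possible keys, where $q=(l+1)^b-1$.

**Lemma 6:** For every $B\subseteq V\setminus U$, the summary of some context is valid for $B$.

*Proof.* Let $e$ denote distance in the outside graph $H=G-(U\cup B)$. Take $Y=X\setminus B$, and give each edge $xy$ of $C$ the length $\min\{e(x,y),l+1\}$. None of this depends on $A$.

Let $d$ denote distance in $G-(A\cup B)$. We claim that $\delta=\min\{d,l+1\}$ on $(U\setminus A)\cup Y$. On a path of $G-(A\cup B)$ between two such nodes, every maximal subpath in $H$ has both ends in $Y$. If the ends differ, the subpath can be replaced by an edge of $C$ that is no longer. Conversely, on a path of length at most $l$ in the graph defining $\delta$, every edge of $C$ can be replaced by a path in $H$ of equal length. This proves the claim, so $z(A)$ counts the close pairs inside $U$.

The other pairs are counted by $\Phi(A\cup B)-z(A)$. For $u\in U\setminus A$ and nodes $v,v'$ of $H$,

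$$d(u,v)=\min_{x\in Y}\big(d(u,x)+e(x,v)\big), \tag{5}$$

$$d(v,v')=\min\Big\{e(v,v'),\ \min_{x,y\in Y}\big(e(v,x)+d(x,y)+e(y,v')\big)\Big\}, \tag{6}$$

where an empty minimum is $\infty$. Each finite term on the right is the length of a walk, which gives one inequality. For the other, if a shortest path meets $U$, cut it just after its last node in $U$ and, for (6), also just before its first.

Replacing $d$ by $\delta$ on the right does not change whether either expression is at most $l$. By (5), the number of nodes of $H$ close to $u$ therefore depends only on the type of $u$. It is zero if that type has no entry at most $l$. By (6), the number of close pairs in $H$ depends only on $(\delta(x,y))_{x,y\in Y}$. Thus the key determines $\Phi(A\cup B)-z(A)$. □

### 4.2 Results

We use two standard facts, each giving a decomposition that can be found in linear time. The graphs in both have $O(n)$ edges.

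- A two-terminal series-parallel graph is built from single edges by $O(n)$ compositions [12, 13]. A series composition identifies the sink of one part with the source of the other. A parallel composition identifies the two sources and the two sinks.
- For fixed $t$, a graph of treewidth at most $t$ has a rooted tree decomposition with $O(n)$ bags, each of size at most $t+1$, whose root and leaf bags are empty. Every non-leaf bag has either two children equal to it or one child differing from it in one node [4, 9].

**Theorem 7:** Fix $l$. The Class 1 D-CNP with unit pair weights, and with arbitrary positive integer edge lengths and deletion costs, is solvable over series-parallel graphs in time

$$O\big(\min\{K,n^2\}^2\,n^{2l^2+4l+3}\big),\quad\text{and hence in time }O\big(n^{2l^2+4l+7}\big).$$

For fixed $t$, the same problem is solvable over graphs of treewidth at most $t$ in time $O\big(n^{2(l+1)^{t+1}+5}\big)$.

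*Proof.* In a series-parallel graph, take as a block the set of non-terminal nodes of each graph arising in the construction. A single edge gives the empty block. A composition gives the disjoint union of two earlier blocks and at most one further node. Later compositions attach only at terminals, so every boundary has at most $b=2$ nodes. Finish the list by adding the last two terminals one at a time.

For treewidth $t$, take as the block of a bag the nodes that occur below it but not in it. A leaf gives the empty block. Two children give a disjoint union, and one child adds at most one node. The boundary lies in the bag, so $b=t+1$.

In both cases Lemmas 2 and 6 show that the algorithm is correct. To evaluate a candidate in a context, discard the edges longer than $l$, subdivide the others into unit edges, and run a breadth-first search from every node. This graph has size $O(n)$, so $\tau=O(n^2)$. With $N=O(n^q)$ and $L=\min\{K+1,n^2\}$, bound (4) becomes $O(L^2n^{2q+3})$. Substitute $q=l^2+2l$ or $q=(l+1)^{t+1}-1$. □

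## 5 Conclusions

The hardness theorem of [2] follows from one chain of inequalities, and the exact D-CNP algorithms in Table 1 follow from one exchange lemma. Unit and arbitrary deletion costs share the same correctness proof. Over series-parallel graphs, Lemma 6 replaces the initial conditions, the matrix of separated pairs and both systems of recurrences of [2].

That lemma uses only the size of the boundary. It therefore also answers the question on bounded treewidth raised in [2], for Class 1 with fixed $l$ and unit pair weights. It does not give polynomial time when $l$ is part of the input, and it does not address Classes 2 and 3 beyond trees.
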